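\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,booktabs,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\texttt{Anchor-SHPO}}
\newcommand{\szpo}{\texttt{Sign-SZPO}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Anchor-SHPO: Near-Optimal Preference-based Reinforcement Learning\\ with an Unknown Link Function}
\author{Claude}
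\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the link function between returns and preferences is unknown, a policy can still be optimized by comparing batches of $D$ trajectories. The guarantee of Zhang and Ying for this problem has a worst-case error floor of $\tO(\sqrt d\,D^{-1/4})$ in gradient norm, where $d$ is the number of policy parameters. This paper shows that, under the same assumptions, the minimax floor is $\Theta(1/D)$ in every dimension, once $D$ exceeds a threshold set by the curvature of the link. It is attained by \alg{}, which scores a trajectory against mixtures of two anchor trajectories and then repeatedly halves a subspace that nearly contains the policy gradient. For an $\epsilon$-stationary policy, and up to logarithms, the batch size falls from $d^2\epsilon^{-4}$ to $\epsilon^{-1}$, the number of queries from $d^3\epsilon^{-6}$ to $d^2\epsilon^{-6}$, and the number of trajectories from $d^5\epsilon^{-10}$ to $d^2\epsilon^{-6}$. We also prove that every algorithm needs $\Omega(d^2\epsilon^{-6})$ queries and trajectories when $d$ exceeds $\epsilon^{-2}$ by a logarithmic factor.
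\end{abstract}

\section{Introduction}
Reinforcement learning (RL) improves a policy by maximizing a return, but in many tasks nobody can write that return down. Preference-based RL relies instead on an evaluator who reports which of two behaviors is better \citep{Chr17}. The evaluator is usually modeled by a \emph{link function} $\sigma$, which converts a return difference into a preference probability. Reward inference \citep{Chr17,WLJ23}, \texttt{DPO} \citep{Raf23} and \texttt{ZPG} \citep{ZY25a} all use the formula of $\sigma$.

\textbf{Unknown Link Function.} Without that formula, comparisons of single trajectories may fail to identify the optimal policy \citep[Lemma 2]{WLJ23}. \citet{ZY25b} addressed this by comparing batches of $D$ trajectories. With horizon $H$, $d$ parameters, $T$ iterations and $N$ queries per iteration, their algorithm \szpo{} reaches an expected gradient norm of
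\begin{equation}\label{eq:source}
\sqrt d\cdot\tO\left(\sqrt{\frac HT}+\frac1{\sqrt{\sigma'(0)}\,N^{1/4}}+\sqrt{\varepsilon_D^*}\right),
\qquad \varepsilon_D^*=\tO\left(\frac H{\sqrt D}\right).
\end{equation}
Here $\varepsilon_D^*$ is the value gap above which batch comparisons reliably order two policies. The last term is a floor that further data does not lower. Bringing its bound below $\epsilon$ takes batches of about $d^2\epsilon^{-4}$ trajectories.

More recently, \citet{CSX26} found stationary points with $\cO(d^2\epsilon^{-6})$ comparisons under an unknown link, and proved that estimating one gradient takes $\Omega(d^2\epsilon^{-4})$. Their oracle compares two points on the \emph{same} smooth sample function. This does not cover general RL, where rollouts of nearly identical policies can differ in return by $H$. We therefore ask:
\begin{quote}
\em When the link function is unknown, how large must the batches be, and how many queries and trajectories does policy optimization need?
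\end{quote}

\subsection{Our Contributions}
We propose \emph{Anchored Subspace-Halving Policy Optimization} (\alg). Let $L$ be the smoothness constant of the value function, and let $\beta$ be that of the link divided by $\sigma'(0)$. For $D\ge2\beta H$, with $\tO(N)$ trajectories per iteration, its expected gradient norm is
\[
\cO\left(\sqrt{\frac{LH}T}+\frac{\sqrt{dLH}\,\log N}{N^{1/4}}+\frac{H\sqrt{\beta L}}{D}\right).
\]
Compared with \eqref{eq:source}, the first and last terms lose the factor $\sqrt d$, and $D^{-1/4}$ becomes $D^{-1}$. We prove two lower bounds that hold for all algorithms. Theorem~\ref{thm:floor} matches the last term up to a universal constant, even with unlimited data. Theorem~\ref{thm:cost} matches our query and trajectory counts up to logarithms when $d$ is large. It also shows that the $d^2\epsilon^{-6}$ rate of \citet{CSX26} is optimal in that regime.

\alg{} places copies of a trajectory in a batch. If batches must consist of fresh rollouts, as in \szpo{}, Proposition~\ref{prop:fresh} still improves all four costs in Table~\ref{tab}.

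\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& Batch size & Iterations & Queries & Trajectories\\
\midrule
\szpo{} \citep{ZY25b} & $d^2\epsilon^{-4}$ & $d\epsilon^{-2}$ & $d^3\epsilon^{-6}$ & $d^5\epsilon^{-10}$\\
Fresh batches (Proposition~\ref{prop:fresh}) & $\sqrt d\,\epsilon^{-2}$ & $\epsilon^{-2}$ & $d^2\epsilon^{-6}$ & $d^{5/2}\epsilon^{-8}$\\
\alg{} (Corollary~\ref{cor}) & $\epsilon^{-1}$ & $\epsilon^{-2}$ & $d^2\epsilon^{-6}$ & $d^2\epsilon^{-6}$\\
\midrule
Lower bounds (Theorems~\ref{thm:floor} and~\ref{thm:cost}) & $\epsilon^{-1}$ & & $d^2\epsilon^{-6}$ & $d^2\epsilon^{-6}$\\
\bottomrule
\end{tabular}
\caption{Worst-case dependence on $d$ and small $\epsilon$, without logarithms. The last two lower bounds assume that $d$ exceeds $\epsilon^{-2}$ by a logarithmic factor.}
\label{tab}
\end{table}

\section{Preliminaries}
The model is that of \citet{ZY25b}. Norms are Euclidean, $x_+=\max\{x,0\}$, and $0/\|0\|=0$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

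\textbf{Episodic RL.} An episodic Markov decision process has horizon $H$ and possibly uncountable state and action spaces. Each episode shows the agent a trajectory $\tau=\{(s_h,a_h)\}_{h=1}^H$. Its return $r(\tau)\in[0,H]$ stays hidden.

\textbf{Policy Parameterization.} Policies $\pi_\theta$ are indexed by $\theta\in\R^d$ and have value $V(\theta)=\E_{\tau\sim\pi_\theta}[r(\tau)]$. We call a random output $\hat\theta$ \emph{$\epsilon$-stationary} if $\E\|\nabla V(\hat\theta)\|\le\epsilon$.

\textbf{Preference Feedback.} A query consists of two batches $\cD_1,\cD_0$, each a list of $D$ trajectories chosen by the agent. The answer is a bit $o$, drawn independently given the batches, with
\[
\prob(o=1)=\sigma\big(\bar r(\cD_1)-\bar r(\cD_0)\big),
\]
where $\bar r$ is the mean return of a batch. The function $\sigma$ is unknown. We write $\varsigma=\sigma-1/2$.

\section{Anchored Subspace-Halving Policy Optimization from Preference}
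Algorithm~\ref{alg} takes a sample size $N=4^M$ with integer $M\ge1$, and a number $\kappa>0$ such that $\varsigma(x)\ge\kappa x$ on $[0,H]$. Let $J=\max\{1,\lceil\log_2d\rceil\}$. A \emph{level-$\ell$ vote} is the majority of $n_\ell$ queries, where $n_\ell$ is the least odd integer with $n_\ell\ge4^\ell/(\kappa H)^2$. Each iteration has $J$ stages, and each stage has three steps:
\begin{enumerate}
\item Select a good and a bad trajectory as anchors.
\item Score rollouts of perturbed policies against mixtures of the anchors.
\item Use the scores to halve the dimension of the search space.
\end{enumerate}

\begin{algorithm}[t]
\caption{Anchored Subspace-Halving Policy Optimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE initial parameter $\theta_1$, step size $\alpha$, radii $\mu_1,\dots,\mu_J$, and $T,M,D,\kappa$;
\FOR{$t=1,\dots,T$}
\STATE set $U_J=\R^d$;
\FOR{$j=J,\dots,1$}
\STATE let $\mathcal P$ be the law of $(u,\tau)$, with $u$ uniform on the unit sphere of $U_j$ and $\tau\sim\pi_{\theta_t+\mu_ju}$;
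\STATE select anchors $\tau_+,\tau_-$ by two tournaments on fresh draws from $\mathcal P$;
\FOR{$\ell=1,\dots,M$ and $i=1,\dots,4^{M-\ell}$}
\STATE draw a fresh $(u_{\ell i},\tau_{\ell i})\sim\mathcal P$, and compute the scores $y_{\ell i}$ and $y'_{\ell i}$ of $\tau_{\ell i}$ at levels $\ell$ and $\ell-1$;
\ENDFOR
\STATE define $\hat g_j$ by \eqref{eq:estimator}, and set $U_{j-1}=\{\hat g_j(\varphi):\varphi\in\cF_{2^{j-1}}\}$;
\ENDFOR
\STATE set $v_t=\hat g_1(\mathrm{id})/\|\hat g_1(\mathrm{id})\|$ and $\theta_{t+1}=\theta_t+\alpha v_t$;
\ENDFOR
\STATE output $\theta_R$, with $R$ uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\textbf{Anchor Selection.} A knockout tournament starts with $2^M$ independent trajectories in a fixed bracket. A match in round $\ell=1,\dots,M$ is a level-$\ell$ vote between $D$ copies of one trajectory and $D$ copies of the other. The champion is $\tau_+$. A second tournament, in which the loser of each vote advances, gives $\tau_-$.

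\textbf{Scoring from Signed Feedback.} For $y\in[0,1]$, a \emph{$y$-mixture} is a batch with $\lfloor Dy\rfloor+\mathrm{Bernoulli}(Dy-\lfloor Dy\rfloor)$ copies of $\tau_+$ and copies of $\tau_-$ in the other places. The rounding is redrawn for every query. The \emph{level-$\ell$ score} of $\tau$ is found by bisecting $[0,1]$ for $M$ steps. At the current midpoint $y$, we hold a level-$\ell$ vote between $D$ copies of $\tau$ and the $y$-mixture. We keep the upper half if $\tau$ wins, and the lower half otherwise. The score is the midpoint of the final interval. The level-$0$ score is defined to be $0$.

\textbf{Subspace Halving.} Apart from noise, the return is an affine function of the score plus an unknown ripple of period $1/D$ and height $\cO(\beta H^2/D^2)$. We allow for a whole space of possible ripples. Let $\cF_K$ be the space of functions
\[
\varphi(y)=c_0+c_1y+p(Dy),\qquad y\in[0,1],
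\]
where $p$ is continuous, $1$-periodic, zero at $0$, and affine on each $[i/K,(i+1)/K]$. Its dimension is $K+1$. Define the multilevel estimator
\begin{equation}\label{eq:estimator}
\hat g_j(\varphi)=\frac{\dim U_j}{\mu_j}\sum_{\ell=1}^M\frac1{4^{M-\ell}}\sum_{i=1}^{4^{M-\ell}}\big(\varphi(y_{\ell i})-\varphi(y'_{\ell i})\big)u_{\ell i}.
\end{equation}
If $U_j=\{0\}$, we skip the sampling and set $\hat g_j=0$. The map $\hat g_j$ is linear and vanishes on constants. Hence $U_{j-1}\subseteq U_j$ and $\dim U_{j-1}\le2^{j-1}$. Some $\varphi$ gives an accurate gradient estimate. We do not know which one, but its estimate lies in $U_{j-1}$.

\section{Main Results}
We state the assumptions, then the convergence rate, and then the lower bounds.

\subsection{Definitions and Assumptions}
The three assumptions are those of \citet{ZY25b}.
\begin{assumption}\label{a1}
$\sigma:[-H,H]\to[0,1]$ is strictly increasing and $\sigma(x)+\sigma(-x)=1$.
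\end{assumption}
\begin{assumption}\label{a2}
$\sigma'$ is Lipschitz on $[-H,H]$ and $\sigma'(0)>0$.
\end{assumption}
\begin{assumption}\label{a3}
$\nabla V$ is $L$-Lipschitz on $\R^d$.
\end{assumption}
\begin{definition}[Link constants]
A link is \emph{$(\kappa,\beta)$-regular} if it satisfies Assumptions~\ref{a1} and~\ref{a2}, $\varsigma(x)\ge\kappa x$ on $[0,H]$, and $\sigma'$ is $\beta\sigma'(0)$-Lipschitz. An instance is \emph{admissible} if it has such a link and satisfies Assumption~\ref{a3}.
\end{definition}
This definition adds no assumption. Given $\beta$, we have $\varsigma(x)\ge\sigma'(0)x/2$ for $0\le x\le\min\{H,1/\beta\}$. By monotonicity, $\kappa=\sigma'(0)/(2\max\{1,\beta H\})$ is then valid. Every valid $\kappa$ satisfies $\kappa\le1/(2H)$. For the logistic link $1/(1+e^{-\gamma x})$, one may take $\beta=\gamma/2$.

\subsection{Convergence Rate}
Set $\alpha=\sqrt{2H/(LT)}$ and
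\begin{equation}\label{eq:params}
\xi=\frac{HM^2}{2^M},\qquad
\zeta_j=\begin{cases}4\beta H^2/(2^jD^2)&\text{if }D\ge2\beta H,\\ H/D&\text{otherwise,}\end{cases}
\qquad \mu_j^2=\frac{2^{j/2}\zeta_j+30\cdot2^j\xi}{L}.
\end{equation}

\begin{theorem}\label{thm:main}
If $D\ge2\beta H$, then on every admissible instance \alg{} satisfies
\[
\E\|\nabla V(\theta_R)\|\le
\underbrace{\sqrt{\frac{2LH}T}}_{\text{Optimization}}
+\underbrace{C\,\frac{\sqrt{dLH}\,\log N}{N^{1/4}}}_{\text{Sampling}}
+\underbrace{C\,\frac{H\sqrt{\beta L}}D}_{\text{Identifiability}}.
\]
If $D<2\beta H$, the same holds with last term $Cd^{1/4}\sqrt{LH/D}$. Each iteration uses $\cO(JN)$ trajectories and $\cO(JN\log^2N/(\kappa H)^2)$ queries.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\textbf{Insights.} Mixtures of the anchors form a ruler whose marks are at most $H/D$ apart. Random rounding interpolates between neighboring marks, and curvature of the link makes the interpolation wrong by about $\beta(H/D)^2$. For an $L$-smooth function, an uncertainty $\eta$ in value corresponds to $\sqrt{L\eta}$ in gradient. This gives the last term, which vanishes for a linear link even at $D=1$.

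\textbf{Query and Sample Complexity.} Balancing the three terms gives the following.
\begin{corollary}\label{cor}
Let $0<\epsilon\le\sqrt{LH}$ and $D\ge\max\{2\beta H,\ CH\sqrt{\beta L}/\epsilon\}$. Then \alg{} finds an $\epsilon$-stationary policy in $\cO(LH/\epsilon^2)$ iterations, using
\[
\tO\left(\frac{d^2L^3H}{\kappa^2\epsilon^6}\right)\text{ queries}\qquad\text{and}\qquad
\tO\left(\frac{d^2L^3H^3}{\epsilon^6}\right)\text{ trajectories.}
\]
\end{corollary}

\textbf{Fresh Batches.} For comparison, we carry the estimator of \citet{CSX26} over to the batches used by \szpo. At iteration $t$, draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere. Let $o_n$ compare $D$ fresh rollouts of $\pi_{\theta_t+\mu u_n}$ with $D$ fresh rollouts of $\pi_{\theta_t}$. Then move a distance $\alpha$ in the direction of $\sum_n(o_n-1/2)u_n$.
\begin{proposition}\label{prop:fresh}
If $\mu\beta\sqrt{8LH}\le1$, then on every admissible instance a uniformly chosen iterate of this method satisfies
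\[
\E\|\nabla V(\theta_R)\|\le\sqrt{\frac{2LH}T}+2L\mu+\frac{2d}{\sigma'(0)\mu\sqrt N}+\frac{\sqrt d\,\beta H^2}{\mu D}.
\]
\end{proposition}
Taking $\mu=\epsilon/(8L)$ gives the second row of Table~\ref{tab}.

\textbf{Proof Roadmap and Technical Challenges.} There are two obstacles. First, an accurate score takes many queries. The estimator \eqref{eq:estimator} therefore scores most trajectories coarsely and only a few finely. Second, the expected score need not be smooth in $\theta$, although $V$ is. A score error $\eta$ can then bias a $k$-dimensional gradient estimate by $\sqrt k\,\eta/\mu$, which would put a factor $d^{1/4}$ in the floor. Halving removes this factor. In dimension $k$, the space $\cF_{k/2}$ approximates the ripple to within $\cO(\eta/k)$, so the bias is $\cO(\eta/(\mu\sqrt k))$. The resulting errors form a convergent geometric series over $k=2,4,8,\dots$.

\subsection{Lower Bounds}
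An algorithm may be adaptive and randomized. It may know the policy class and all constants, execute any policy, and form arbitrary batches of size $D$.

\begin{theorem}\label{thm:floor}
Let $d,D\ge1$, $L,\beta>0$ and $0<\kappa\le1/(4H)$. For every algorithm, whatever its budget, there is an admissible instance on which
\[
\E\|\nabla V(\hat\theta)\|\ge\frac1{40}\min\left\{\frac{H\sqrt{\beta L}}D,\ \sqrt{\frac{LH}D}\right\}.
\]
\end{theorem}
For $D\ge2\beta H$ the first term is the smaller one, so the minimax floor is $\Theta(H\sqrt{\beta L}/D)$.

\begin{theorem}\label{thm:cost}
Let $H\ge2$, $D\ge1$, $\beta\ge0$, $0<\kappa\le1/(2H)$ and $0<\epsilon\le c\sqrt{LH}$. Put $\iota=\log(dDL/(\kappa\epsilon^2))$ and $B=\min\{LH/\epsilon^2,\ d/\iota\}$, and assume $d\ge C\iota$. Any algorithm that is $\epsilon$-stationary on all admissible instances uses, in the worst case, at least
\[
c\,\frac{d^2L^2B}{\kappa^2\epsilon^4}\text{ queries}\qquad\text{and}\qquad c\,\frac{d^2L^2H^2B}{\epsilon^4}\text{ trajectories.}
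\]
Each bound holds even if the other resource is unlimited and the link is known.
\end{theorem}
For $d\ge\iota LH/\epsilon^2$, these bounds match Corollary~\ref{cor} in $d$, $L$, $H$, $\kappa$ and $\epsilon$, up to logarithms. In this regime, not knowing the link forces a larger batch size but costs only logarithmic factors in data.

\section{Conclusion}
For batch sizes above $2\beta H$, we determined the error floor of preference-based policy optimization with an unknown link up to a constant. \alg{} attains this floor, with nearly optimal query and trajectory counts in high dimension. The floor for smaller batches and the optimal counts in low dimension are not settled here.

\newpage
\appendix

\section{Related Works}
\textbf{RL with an Unknown Link Function.} The closest work is \citet{ZY25b}, from which we take the model, the assumptions and the use of majority votes. \citet{WZY26} develop a federated method with the sample efficiency of its single-agent counterpart. \citet{Kal25} allows an unrestricted link for a different objective, divergence-constrained alignment under realizability. Theorem~\ref{thm:floor} is a quantitative version, for batches, of the three-outcome impossibility example of \citet{WLJ23}.

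\textbf{Optimization from Comparisons.} Random-direction estimators for comparisons go back to \citet{YJ09}, who build on \citet{FKM05}. Proposition~\ref{prop:fresh} adds a bound on the batch bias to the averaged estimator of \citet{CSX26}. \citet{Cha26} treat nonsmooth objectives with a known link. \citet{Bak26} obtain $\cO(d^2\epsilon^{-4})$ queries from confidence scores whose second moment vanishes near ties, a property that one-bit answers lack.

\textbf{Reward Elicitation.} Scoring against mixtures of a good and a bad outcome is the standard gamble of utility theory \citep{vNM47}, with a batch in place of a lottery. \citet{WLJ23} convert preferences to rewards when the link is known. Tournaments and binary search with repeated noisy comparisons are classical \citep{Fei94}. The telescoping sum in \eqref{eq:estimator} is multilevel Monte Carlo \citep{Gil08}, which \citet{Asi21} apply to the output of a stochastic solver. To our knowledge, the periodic calibration in Lemma~\ref{lem:cal} and subspace halving are new.

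\textbf{Lower Bounds for Stationary Points.} Chains of hidden stages underlie the bounds of \citet{Car20} and \citet{Arj23}. Coordinatewise information bounds give a factor $d^2$ in \citet{Sha13}. For reusable Lipschitz sample functions, \citet{Zha26} prove joint bounds in dimension and accuracy on a ball, and \citet{XY26} prove $\Omega(d\epsilon^{-4})$ on $\R^d$. Like \citet{XY26}, we split the variables into a chain and a workspace that gates each stage. Their functions grow at infinity and so cannot be value functions in $[0,H]$. We use bounded periodic blocks with random phases instead.

\section{Discussions}
\textbf{Repeated Trajectories.} \alg{} relies on two features of the model: the agent chooses the batches, and repeated queries receive independent answers. A human evaluator might discount duplicates. Proposition~\ref{prop:fresh} shows each trajectory only once. We report no experiments.

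\textbf{Worst-Case Guarantees.} The constant $\varepsilon_D^*$ in \eqref{eq:source} depends on the instance, so on favorable instances that floor can be below ours. Our comparisons concern the worst case, where Theorem~\ref{thm:floor} applies to \szpo{} as well. That theorem assumes that all batches have size exactly $D$.

\textbf{Link Constants.} \alg{} needs valid values of $\kappa$ and $\beta$, but nothing else about $\sigma$. Its query count scales with $\kappa^{-2}$, which can exceed $\sigma'(0)^{-2}$ when the link saturates.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Fundamental Lemmas}
\begin{lemma}\label{lem:sphere}
Let $U\subseteq\R^d$ be a subspace of dimension $k\ge1$ with orthogonal projection $\Pi$. Let $u$ and $b$ be uniform on its unit sphere and unit ball. For every $C^1$ function $f$ and every bounded random variable $Z$,
\[
\frac k\mu\,\E[f(\theta+\mu u)u]=\E[\Pi\nabla f(\theta+\mu b)],\qquad
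\|\E[Zu]\|\le\min\left\{\E|Z|,\ \sqrt{\E[Z^2]/k}\right\}.
\]
\end{lemma}
\textbf{Proof.} The identity is the divergence theorem in $U$ \citep[Lemma 2.1]{FKM05}. The first bound uses $\|u\|=1$. The second is Cauchy--Schwarz, since $\E\langle u,e\rangle^2=1/k$ for each unit $e\in U$. \done

\begin{lemma}\label{lem:ascent}
(i) If $v=z/\|z\|$ and $\lambda\ge0$, then $\langle g,v\rangle\ge\|g\|-2\|g-\lambda z\|$.
(ii) If $\theta_{t+1}=\theta_t+\alpha v_t$ with $\|v_t\|\le1$ and $\E\langle\nabla V(\theta_t),v_t\rangle\ge\E\|\nabla V(\theta_t)\|-\mathcal E$ for all $t$, then $\E\|\nabla V(\theta_R)\|\le\sqrt{2LH/T}+\mathcal E$.
\end{lemma}
\textbf{Proof.} For (i), use $\langle g,v\rangle\ge\|\lambda z\|-\|g-\lambda z\|$ and the triangle inequality. For (ii), smoothness gives $V(\theta_{t+1})-V(\theta_t)\ge\alpha\langle\nabla V(\theta_t),v_t\rangle-L\alpha^2/2$. Summing over $t$ and using $0\le V\le H$ gives the bound $H/(\alpha T)+L\alpha/2+\mathcal E$. \done

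We also use Hoeffding's inequality for votes. If $n$ is odd and $n$ independent bits have mean $1/2+G$ with $G\neq0$, their majority disagrees with the sign of $G$ with probability at most $\min\{1/2,e^{-2nG^2}\}$.

\subsection{Proof of Convergence Rate}
Fix a stage $j$ of an iteration $t$ and condition on everything before it. Write $r_\pm=r(\tau_\pm)$, $w=r_+-r_-$ and $\Delta=w/D$. The first lemma says that the anchors nearly bracket the returns.

\begin{lemma}\label{lem:anchor}
For a fresh draw $\tau$ from $\mathcal P$, we have $\E[(r(\tau)-r_+)_++(r_--r(\tau))_+]\le6\xi$, where the expectation includes the anchors.
\end{lemma}

Suppose $w>0$ and let $\tau$ have return $r$. A query between $D$ copies of $\tau$ and the $y$-mixture has mean $1/2+G_r(y)$, where $G_r$ linearly interpolates the values
\[
G_r(i/D)=\varsigma(r-r_--i\Delta),\qquad i=0,\dots,D.
\]
This function is strictly decreasing. For $r\in[r_-,r_+]$, let $y^*(r)$ be its zero. Put $y^*(r)=0$ for $r<r_-$ and $y^*(r)=1$ for $r>r_+$. Let $\mathrm{clip}(r)$ be the point of $[r_-,r_+]$ nearest to $r$. The next two lemmas connect the scores to $y^*$, and $y^*$ to the return.

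\begin{lemma}\label{lem:score}
Given anchors with $w>0$ and a trajectory with return $r$, its level-$\ell$ score $y_\ell$ satisfies $w^2\,\E(y_\ell-y^*(r))^2\le4MH^24^{-\ell}$ for $0\le\ell\le M$.
\end{lemma}

\begin{lemma}\label{lem:cal}
Given anchors with $w>0$, there is a $3w$-Lipschitz $\varphi_j\in\cF_{2^{j-1}}$, determined by $\sigma$ and $r_\pm$, with $|\varphi_j(y^*(r))-\mathrm{clip}(r)|\le\zeta_j$ for all $r\in[0,H]$. For $j=1$, it is $\varphi_1(y)=r_-+wy$.
\end{lemma}

If $w\le0$ or $U_j=\{0\}$, let $\varphi_j$ be constant. Write $g=\nabla V(\theta_t)$, and let $\Pi_j$ be the orthogonal projection onto $U_j$. The three lemmas combine into a bound for one stage.

\begin{lemma}\label{lem:stage}
The error $e_j=\|\hat g_j(\varphi_j)-\Pi_jg\|$ satisfies $\E e_j\le2L\mu_j$.
\end{lemma}

We defer the four proofs and finish the theorem. Since $\hat g_j(\varphi_j)\in U_{j-1}\subseteq U_j$,
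\[
\|\Pi_{j-1}g\|\ge\|\Pi_jg\|-\mathrm{dist}(\Pi_jg,U_{j-1})\ge\|\Pi_jg\|-e_j.
\]
Thus $\|\Pi_1g\|\ge\|g\|-\sum_{j\ge2}e_j$. The vector $\hat g_1(\varphi_1)$ is a nonnegative multiple of $\hat g_1(\mathrm{id})$, and $v_t\in U_1$. Lemma~\ref{lem:ascent}(i) gives
\[
\langle g,v_t\rangle=\langle\Pi_1g,v_t\rangle\ge\|\Pi_1g\|-2e_1\ge\|g\|-2\sum_{j=1}^Je_j.
\]
So Lemma~\ref{lem:ascent}(ii) applies with
\[
\mathcal E=4L\sum_{j=1}^J\mu_j\le4\sqrt{30L\xi}\sum_{j=1}^J2^{j/2}+4\sum_{j=1}^J2^{j/4}\sqrt{L\zeta_j}.
\]
As $2^J\le2d$, the first term is at most $C\sqrt{dL\xi}=C\sqrt{dLH}\,M/N^{1/4}$. If $D\ge2\beta H$, the second equals $8(H\sqrt{\beta L}/D)\sum_j2^{-j/4}\le CH\sqrt{\beta L}/D$. Otherwise it is at most $Cd^{1/4}\sqrt{LH/D}$.

Finally, a stage draws $2\cdot2^M+\sum_\ell4^{M-\ell}\le2N$ trajectories. Since $n_\ell\le2\cdot4^\ell/(\kappa H)^2$, it makes at most
\[
2\sum_{\ell=1}^M2^{M-\ell}n_\ell+2M\sum_{\ell=1}^M4^{M-\ell}n_\ell\le\frac{CM^2N}{(\kappa H)^2}
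\]
queries. \done

\subsection{Proof of Lemma~\ref{lem:anchor}}
By symmetry, it suffices to bound the first term by $3\xi$. Let $X_\ell$ be the return of a survivor of round $\ell$, so $X_0$ is the return of an entrant and $X_M=r_+$. Fix $x\in[0,H]$ and put $p=p(x)=\prob(X_0\ge x)$. The better trajectory wins a match with probability at least $1/2$. So if $\prob(X_\ell\ge x)=q$, then $\prob(X_{\ell+1}\ge x)\ge q^2+q(1-q)=q$. Hence $\prob(X_\ell\ge x)\ge p$ for all $\ell$.

Define the loss of a match as the larger of its two returns minus the return of the winner. Given the earlier rounds, a match in round $\ell$ has expected loss at most
\[
\sup_{z\ge0}ze^{-2n_\ell\kappa^2z^2}\le\frac1{\kappa\sqrt{n_\ell}}\le H2^{-\ell}.
\]
For $0\le i\le M$, let $Y$ be the largest return among the $2^i$ independent survivors of round $M-i$. Then $\prob(Y<x)\le e^{-2^ip}$. Also, $0\le Y-X_M$, and $Y-X_M$ is at most the total loss along the bracket path from that survivor to the final. This path is determined after round $M-i$, so $\E[Y-X_M]\le H2^{i-M}$. Therefore
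\[
\E(x-X_M)_+\le H\big(e^{-2^ip}+2^{i-M}\big).
\]
Put $a=3M2^{-M}$. If $p>a$, take the least $i$ with $2^i\ge M/p$. Then $2^i\le2M/p<2^M$, and the right side is at most $H(2^{-M}+2M2^{-M}/p)\le Ha/p$. In all cases, $\E(x-X_M)_+\le H\min\{1,a/p(x)\}$.

The variable $X=r(\tau)$ is an independent copy of $X_0$, so $\prob(p(X)\le z)\le z$ for $z\in[0,1]$. It follows that
\[
\E(X-X_M)_+\le H\int_0^1\min\{1,a/z\}\,dz\le HaM=3\xi.
\]
For the last inequality, the integral is $1$ if $a\ge1$, and $a(1+\ln(1/a))\le aM$ otherwise. \done

\subsection{Proof of Lemma~\ref{lem:score}}
The case $\ell=0$ follows from $w\le H$. Write $y^*=y^*(r)$. We first show that
\begin{equation}\label{eq:margin}
\mathrm{sign}(y^*-y)\,G_r(y)\ge\tfrac12\kappa w|y-y^*|\qquad\text{for all }y\in[0,1].
\end{equation}
Let $r=r_-+\Delta(m+a)$ with $m\in\{0,\dots,D-1\}$ and $a\in[0,1]$. The cell $[m/D,(m+1)/D]$ contains $y^*$. On it, $G_r$ has slope $-D[\varsigma(\Delta a)+\varsigma(\Delta(1-a))]\le-\kappa w$, so \eqref{eq:margin} holds there. At a grid point with $i\ge m+2$,
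\[
-G_r(i/D)\ge\kappa\Delta(i-m-1)\ge\tfrac12\kappa\Delta(i-m)\ge\tfrac12\kappa w(i/D-y^*).
\]
Grid points with $i\le m-1$ are symmetric. Both sides of \eqref{eq:margin} are affine on each remaining cell, so it holds throughout. For $r>r_+$ use $G_r\ge G_{r_+}$, and for $r<r_-$ use $G_r\le G_{r_-}$.

Call a bisection step at $y\neq y^*$ \emph{wrong} if it keeps the side of $y$ opposite to $y^*$. With $z=w|y-y^*|$, the conditional probability of this is at most $e^{-n_\ell\kappa^2z^2/2}$ by \eqref{eq:margin}. Hence each step satisfies
\[
\E[z^2\mathbf 1_{\text{wrong}}]\le\frac2{e\,n_\ell\kappa^2}\le H^24^{-\ell}.
\]
If $y^*$ lies outside the final interval, then the nearest endpoint of that interval was the midpoint of a wrong step. So $w|y_\ell-y^*|$ is at most $H2^{-M}$ plus the largest $z$ over wrong steps. Its second moment is at most $2H^24^{-M}+2MH^24^{-\ell}\le4MH^24^{-\ell}$. \done

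\subsection{Proof of Lemma~\ref{lem:cal}}
Since $y^*(r)=y^*(\mathrm{clip}(r))$, we may write $r=r_-+\Delta(m+a)$ as above. Solving $G_r=0$ on its cell gives
\[
Dy^*(r)=m+\chi(a),\qquad \chi(a)=\frac{\varrho(a)}{\varrho(a)+\varrho(1-a)},\qquad \varrho(a)=\frac{\varsigma(\Delta a)}{\Delta\sigma'(0)}.
\]
If $D<2\beta H$, take $\varphi_j(y)=r_-+wy$. Its error is $\Delta|\chi(a)-a|\le H/D$.

Otherwise $b=\beta\Delta\le1/2$. Both $\varrho'$ and $S(a)=\varrho(a)+\varrho(1-a)$ take values in $[1-b,1+b]$. Therefore
\[
\chi'(a)=\frac{\varrho'(a)\varrho(1-a)+\varrho(a)\varrho'(1-a)}{S(a)^2}\in\left[\frac{1-b}{1+b},\ \frac{1+b}{1-b}\right].
\]
So $\chi$ is an increasing bijection of $[0,1]$. The function $p(z)=\chi^{-1}(z)-z$ vanishes at $0$ and $1$, and $|p'|\le2b/(1-b)\le4b$. It does not depend on $m$. Extending it with period $1$, we obtain
\[
r=r_-+wy^*(r)+\Delta\,p(Dy^*(r)).
\]
Let $K=2^{j-1}$, and let $p_K$ interpolate $p$ linearly at the multiples of $1/K$. Then $p_K$ is $4b$-Lipschitz, $|p-p_K|\le2b/K$, and $p_1=0$. Put $\varphi_j(y)=r_-+wy+\Delta\,p_K(Dy)$. Its Lipschitz constant is at most $w(1+4b)\le3w$, and its error is at most $2\beta\Delta^2/K\le\zeta_j$. \done

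\subsection{Proof of Lemma~\ref{lem:stage}}
Let $k=\dim U_j\le2^j$, $\mu=\mu_j$ and $\varphi=\varphi_j$. If $k=0$, then $e_j=0$. Otherwise draw $(u,\tau)\sim\mathcal P$, and put $r=r(\tau)$ and $\bar g=(k/\mu)\E[ru]$. Since $\E[r\mid u]=V(\theta_t+\mu u)$, Lemma~\ref{lem:sphere} gives $\|\bar g-\Pi_jg\|\le L\mu$. Now condition on the anchors, and set $\Gamma=\E[(r-r_+)_++(r_--r)_+]$.

Suppose $w>0$. The levels in \eqref{eq:estimator} telescope in expectation and $\E u=0$, so $\E\hat g_j(\varphi)=(k/\mu)\E[\varphi(y_M)u]$. Split
\[
\varphi(y_M)-r=[\varphi(y_M)-\varphi(y^*(r))]+[\varphi(y^*(r))-\mathrm{clip}(r)]+[\mathrm{clip}(r)-r].
\]
By Lemmas~\ref{lem:score} and~\ref{lem:cal}, the first bracket has mean absolute value at most $6\sqrt MH2^{-M}\le6\xi$, and the second is bounded by $\zeta_j$. The third has mean absolute value $\Gamma$. Lemma~\ref{lem:sphere} gives
\[
\|\E\hat g_j(\varphi)-\bar g\|\le\big(6k\xi+\sqrt k\,\zeta_j+k\Gamma\big)/\mu.
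\]
The same two lemmas and the triangle inequality in $L^2$ give
\[
\E\big(\varphi(y_{\ell i})-\varphi(y'_{\ell i})\big)^2\le9\big(2\sqrt MH2^{-\ell}+2\sqrt MH2^{1-\ell}\big)^2=324MH^24^{-\ell}.
\]
Given the anchors, the summands of \eqref{eq:estimator} are independent. Hence
\[
\E\|\hat g_j(\varphi)-\E\hat g_j(\varphi)\|^2\le\frac{k^2}{\mu^2}\sum_{\ell=1}^M\frac{324MH^24^{-\ell}}{4^{M-\ell}}\le\left(\frac{18k\xi}\mu\right)^2.
\]

Suppose instead that $w\le0$. Then $\hat g_j(\varphi)=0$ and $|r-r_-|\le(r-r_+)_++(r_--r)_+$. So $\|\bar g\|=(k/\mu)\|\E[(r-r_-)u]\|\le k\Gamma/\mu$.

In both cases, the conditional mean of $e_j$ is at most $L\mu+(\sqrt k\,\zeta_j+24k\xi+k\Gamma)/\mu$. Averaging over the anchors with Lemma~\ref{lem:anchor} and using \eqref{eq:params},
\[
\E e_j\le L\mu+\frac{2^{j/2}\zeta_j+30\cdot2^j\xi}{\mu}=2L\mu.
\]
This proves the lemma. \done

\section{Proof of Corollary~\ref{cor}}
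Take $T=\lceil18LH/\epsilon^2\rceil$. Take the least $N=4^M$ for which the sampling term is at most $\epsilon/3$, so that $N=\tO(d^2L^2H^2/\epsilon^4)$. The condition on $D$ makes the last term at most $\epsilon/3$. Multiplying the costs per iteration by $T$ gives the two counts. \done

\section{Proof of Proposition~\ref{prop:fresh}}
Condition on $\theta=\theta_t$ and put $\hat g=\frac d{\mu N}\sum_n(o_n-1/2)u_n$. By independence, $\E\|\hat g-\E\hat g\|\le d/(2\mu\sqrt N)$. Let $f(\theta')=\varsigma(V(\theta')-V(\theta))$. Given $u_n$, the difference of the batch means has expectation $V(\theta+\mu u_n)-V(\theta)$ and variance at most $H^2/(2D)$. Expanding $\varsigma$ to first order at this expectation gives
\[
\big|\E[o_n-1/2\mid u_n]-f(\theta+\mu u_n)\big|\le\frac{\beta\sigma'(0)H^2}{4D}.
\]
By Lemma~\ref{lem:sphere}, $\E\hat g$ is within $\sqrt d\,\beta\sigma'(0)H^2/(4\mu D)$ of $\E[W\nabla V(\theta+\mu b)]$, where $W=\sigma'(V(\theta+\mu b)-V(\theta))$.

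A gradient step of size $1/L$ raises $V$ by at least $\|\nabla V\|^2/(2L)$, so $\|\nabla V\|\le\sqrt{2LH}$ everywhere. The condition on $\mu$ then gives $W\ge\sigma'(0)/2$. With $\lambda=\E W$, the vector $\E[W\nabla V(\theta+\mu b)]/\lambda$ is an average of gradients within $L\mu$ of $\nabla V(\theta)$. Therefore
\[
\E\|\hat g/\lambda-\nabla V(\theta)\|\le L\mu+\frac d{\sigma'(0)\mu\sqrt N}+\frac{\sqrt d\,\beta H^2}{2\mu D}.
\]
Both parts of Lemma~\ref{lem:ascent} now give the claim. \done

\section{Proof of Theorem~\ref{thm:floor}}
We build two instances that give identical feedback and have no common near-stationary point. Put $\Delta=H/D$, $\lambda=\min\{1,\beta\Delta\}/16$, $x_0=\Delta/4$ and $x_1=(1+\lambda)x_0$. There is one state, and the return depends only on the first action, for which there are three choices. In instance $i\in\{0,1\}$, their returns are $(0,x_i,H)$.

\textbf{Links.} Let $p$ be the odd $1$-periodic function whose derivative equals $1$ on $[0,1/4]$ and falls linearly to $-3$ on $[1/4,1/2]$. It exists because this derivative integrates to zero over $[0,1/2]$. Then $p(z)=z$ for $|z|\le1/4$, and $p'$ is $16$-Lipschitz. Define
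\[
\psi(z)=z+\lambda\Delta\,p(z/\Delta),\qquad \varsigma_0(z)=2\kappa\psi(z),\qquad\varsigma_1(z)=2\kappa z.
\]
We have $\psi'\ge1/2$, $\psi'(0)\ge1$ and $\psi(H)=H$. The Lipschitz constant of $\psi'$ is $16\lambda/\Delta\le\beta$. Since $\kappa\le1/(4H)$, both links $1/2+\varsigma_i$ take values in $[0,1]$ and are $(\kappa,\beta)$-regular.

For any two batches, the difference of mean returns in instance $i$ is $k\Delta+sx_i$, where $k\in\mathbb Z$ and $s\in[-1,1]$ do not depend on $i$. Moreover,
\[
\psi(k\Delta+sx_0)=k\Delta+sx_0+\lambda\Delta\,p(k+s/4)=k\Delta+sx_1.
\]
So every query has the same answer distribution in both instances.

\textbf{Policies.} Let $\nu_i=(x_{1-i}/H-1,\ 1,\ -x_{1-i}/H)$. Its entries lie in $[-1,1]$ and sum to zero, and its inner product with $(0,x,H)$ is $x-x_{1-i}$. Put $A=(x_1-x_0)/6=\min\{\Delta,\beta\Delta^2\}/384$ and $\omega=\sqrt{L/A}$. With $\vartheta$ the first coordinate of $\theta$, let the first action have distribution
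\[
\pi_\theta=\left(\tfrac13,\tfrac13,\tfrac13\right)+\tfrac16\big(\nu_0\sin\omega\vartheta+\nu_1\cos\omega\vartheta\big)
\]
in both instances. Up to additive constants, $V_0=-A\sin\omega\vartheta$ and $V_1=A\cos\omega\vartheta$. Both are $L$-smooth, and $\|\nabla V_0\|+\|\nabla V_1\|\ge\sqrt{LA}$ everywhere. The output $\hat\theta$ has the same law in the two instances. So in one of them its expected gradient norm is at least $\sqrt{LA}/2$. As $2\sqrt{384}<40$, the theorem follows. \done

\section{Proof of Theorem~\ref{thm:cost}}
The notation in this section is local. We build a bounded smooth function whose stationary points can be found only by solving $K$ independent estimation problems, each in dimension at least $d/2$.

\subsection{Construction}
\textbf{Blocks.} Let $\Lambda(z)=(z-1/4)_+^3$. Fix a $C^2$ function $\eta:\R\to[0,1]$ equal to $0$ on $(-\infty,0.8]$ and to $1$ on $[0.9,\infty)$. For $z\in\R^m$ and phases $\phi\in[0,2\pi)^m$, put $c_i=\cos(\sqrt m\,z_i+\phi_i)$ and
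\[
q=\frac1m\sum_ic_i,\qquad s=\frac1m\sum_ic_i^2,\qquad s^\pm=\frac1m\sum_i(\pm c_i)_+^4,
\]
\[
g=\eta(s),\qquad P=\Lambda(s^+)(1+q)-\Lambda(s^-)(1-q).
\]

\begin{lemma}\label{lem:block}
The following hold uniformly in $m$.
\begin{enumerate}
\item[(a)] The values, gradients and Hessians of $q,g,P$ are bounded in norm by $C$, and $\|\nabla g\|^2\le C(1-g)$.
\item[(b)] If $g<1$, then $\|\nabla q\|\ge1/4$ and $\|\nabla P+\lambda\nabla q\|\ge\lambda/4$ for all $\lambda\ge0$. If $0<g<1$, then $\|\nabla P\|\ge c$.
\item[(c)] For fixed $z$ and independent uniform phases, $\prob(P\ne0\text{ or }g\neq0)\le2e^{-m/128}$ and $\prob(g>0)\le e^{-m/6}$.
\end{enumerate}
\end{lemma}

\textbf{The Hard Function.} Write $\theta=(x,z_1,\dots,z_K)$ with $x\in\R^n$ and $z_k\in\R^m$. Let $q_k,g_k,P_k$ be the block functions of $z_k$ with phases $\phi_k$. Let $\bar q_k,\bar g_k$ be the $n$-dimensional block functions of $x$ with phases $\psi_k$. For a small universal $\delta\in(0,1]$, define
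\[
a_k=(1-g_k)\prod_{i<k}g_i,\qquad W_k=\bar q_k+\delta\,\bar g_kq_k,\qquad F=\sum_{k=1}^KP_k+\delta\sum_{k=1}^Ka_kW_k.
\]
The weights $a_k$ are nonnegative and sum to at most $1$. They select the first unfinished block $z_k$. The signal $q_k$ needed to finish that block appears only when $x$ satisfies $\bar g_k>0$.

\begin{lemma}\label{lem:hard}
There are universal constants $c_1,C_1>0$ such that, for all phases, $|F|\le C_1K$, the gradient of $F$ is $C_1$-Lipschitz, and $\|\nabla F\|\ge c_1$ unless $g_1=\dots=g_K=1$.
\end{lemma}

\subsection{Proof of the Lower Bound}
\textbf{Reduction to Bits.} Let $f(\theta)=AF(\omega\theta)$, where $A\omega^2C_1=L$ and $A\omega c_1=4\epsilon$. Thus $A=16C_1\epsilon^2/(c_1^2L)$. We will choose $K\le H/(4C_1A)$, so that $|f|\le H/4$. Below, block functions are evaluated at $\omega\theta$. The action space is $\R^d$, the policy $\pi_\theta$ plays $\theta$ as its first action, and the link is $\sigma(z)=1/2+\kappa z$. We use two families of admissible instances, both with $V=H/2+f$.
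\begin{itemize}
\item \emph{Queries.} There is one state, and first action $\theta$ has return $H/2+f(\theta)$. Rollouts reveal nothing. Set $\gamma=\kappa$.
\item \emph{Trajectories.} First action $\theta$ leads to a state $s_2\sim\mathrm{Bernoulli}(1/2+f(\theta)/H)$, and the return is $Hs_2$. The algorithm can simulate every query by itself. Set $\gamma=1/H$.
\end{itemize}
Let $Q$ be the budget for the resource in question. In both families the algorithm observes $Q$ bits, padding if necessary. Each bit has mean $1/2+\gamma\sum_lb_lf(\theta^l)\in[1/4,3/4]$. Here the points $\theta^l$, at most $2D$ of them, are chosen adaptively, and $\sum_l|b_l|\le2$. Counting its output, the algorithm \emph{touches} at most $R=2DQ+1$ points.

Since $\gamma\ge\kappa$ and $\iota\ge1$, there is nothing to prove if $Q>d^3L^2/(\kappa^2\epsilon^4)$. Otherwise $m=\lceil128\ln(8R)\rceil\le C\iota$. Take
\[
K=\left\lfloor\min\left\{\frac H{4C_1A},\ \frac d{2m}\right\}\right\rfloor,\qquad n=d-Km.
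\]
The hypotheses on $\epsilon$ and $d$ give $K\ge1$, $K\ge cB$ and $n\ge d/2\ge m$.

Draw all phases independently and uniformly. By Markov's inequality and Lemma~\ref{lem:hard}, the output satisfies $g_1=\dots=g_K=1$ with probability at least $3/4$. Fix the internal randomness of the algorithm so that this remains true. The touched points are now functions of the observed bit string $Y$. Let $E_k$ be the event that $\bar g_k>0$ at some touched point.

\textbf{Step 1: Each $E_k$ Is Likely.} Define $F^{(k)}$ by replacing $P_k$, $g_k$ and $\bar g_kq_k$ with zero in $F$. It obeys the same bound $C_1K$ and does not depend on $\phi_k$. Run the algorithm on $F$ and on $F^{(k)}$, generating the bits from the same uniform variables. The points touched in the second run are independent of $\phi_k$. By Lemma~\ref{lem:block}(c), they all satisfy $P_k=g_k=0$ with probability at least $1-2Re^{-m/128}\ge3/4$.

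Suppose this happens and $E_k$ fails in the first run. As long as the runs agree, each touched point has $P_k=g_k=\bar g_k=0$. So $F=F^{(k)}$ there, and the next bits agree too. By induction the outputs coincide and have $g_k=0$. Hence $\prob(E_k)\ge3/4-1/4=1/2$.

\textbf{Step 2: Information Needed.} The event $E_k$ is determined by $(\psi_k,Y)$. Under the product of the two marginal laws, its probability is at most $Re^{-n/6}$ by Lemma~\ref{lem:block}(c). The data-processing inequality gives
\begin{equation}\label{eq:need}
I(\psi_k;Y)\ge\frac12\left(\frac n6-\ln R\right)-\ln2\ge\frac n{13},
\end{equation}
where we used $n\ge128\ln(8R)$.

\textbf{Step 3: Information Available.} Let $Z_{ki}$ collect all phases other than $\psi_{ki}$, including the $\phi$'s. The chain rule and independence give $I(\psi_k;Y)\le\sum_{i=1}^nI(\psi_{ki};Y\mid Z_{ki})$. Each term is at most the mean Kullback--Leibler divergence of the law of $Y$ given all phases from its law with $\psi_{ki}$ reset to $0$.

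This reset leaves the weights unchanged and moves $\bar q_k$ and $\bar g_k$ by at most $C/n$. So it moves $f$ by at most $CAa_k/n$. For Bernoulli means $p,p'\in[1/4,3/4]$, the divergence is at most $6(p-p')^2$. Let $w_{tk}=\sum_l|b_l|\,a_k(\omega\theta^l)$ for the points of observation $t$. The chain rule for divergences gives
\[
I(\psi_{ki};Y\mid Z_{ki})\le\frac{C\gamma^2A^2}{n^2}\sum_{t=1}^Q\E[w_{tk}^2].
\]
The expectation is under the original joint law for every $k$ and $i$. Since $\sum_kw_{tk}\le2$, we have $\sum_kw_{tk}^2\le4$. Summing over $i$ and $k$ and using \eqref{eq:need},
\[
\frac{Kn}{13}\le\frac{C\gamma^2A^2Q}n,\qquad\text{so}\qquad Q\ge\frac{cKn^2}{\gamma^2A^2}\ge c\,\frac{d^2L^2B}{\gamma^2\epsilon^4}.
\]
The choices $\gamma=\kappa$ and $\gamma=1/H$ give the two claims. \done

\subsection{Proof of Lemma~\ref{lem:block}}
(a) Each of $q,s,s^\pm$ is bounded by $1$, has partial derivatives of size $\cO(m^{-1/2})$, and has a diagonal Hessian with bounded entries. The functions $g$ and $P$ are fixed $C^2$ functions of these four. The last bound holds because $1-g$ is nonnegative and has a bounded Hessian.

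(b) Direct computation gives $\|\nabla q\|^2=1-s$ and $\partial_iP=\lambda_i\,\partial_iq$, where
\[
\lambda_i=\Lambda(s^+)+\Lambda(s^-)+4\Lambda'(s^+)(1+q)(c_i)_+^3+4\Lambda'(s^-)(1-q)(-c_i)_+^3.
\]
All four terms are nonnegative, so $\|\nabla P+\lambda\nabla q\|\ge(\lambda+\Lambda(s^+)+\Lambda(s^-))\sqrt{1-s}$. If $g<1$, then $s<0.9$ and $\sqrt{1-s}\ge1/4$. If $g>0$, then $s^++s^-\ge s^2>0.64$, so $\Lambda(s^+)+\Lambda(s^-)\ge0.07^3$.

(c) Each of $s^\pm$ averages $m$ independent $[0,1]$-valued variables with mean $3/16$. By Hoeffding's inequality, it exceeds $1/4$ with probability at most $e^{-m/128}$. If neither does, then $P=0$ and $s\le\sqrt{1/2}<0.8$, so $g=0$. Finally, $\E s=1/2$ gives $\prob(s>0.8)\le e^{-0.18m}$. \done

\subsection{Proof of Lemma~\ref{lem:hard}}
The bound on $|F|$ follows from Lemma~\ref{lem:block}(a) and $\sum_ka_k\le1$. The Hessian of $\sum_kP_k$ is block diagonal, hence bounded by $C$. We next bound the derivatives of $\Phi=\sum_ka_kW_k$ independently of $K$.

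View $a_k$ as a multilinear function of $(g_1,\dots,g_K)$. Put $\rho_i=\prod_{l<i}g_l$ and, for $i<j$, $\rho_{ij}=\prod_{l<j,\,l\ne i}g_l$. The derivative $\partial_ia_k$ is zero for $k<i$ and equals $-\rho_i$ for $k=i$. For $k>i$ these derivatives are nonnegative and sum to at most $\rho_i$. Mixed derivatives behave in the same way, so
\[
\sum_k|\partial_ia_k|\le2\rho_i,\qquad\sum_k|\partial_i\partial_ja_k|\le2\rho_{ij}.
\]
For independent bits with means $g_i$, the positions of the first zero, or of the first two zeros, define disjoint events. Hence
\[
\sum_i\rho_i(1-g_i)\le1,\qquad\sum_{i<j}\rho_{ij}(1-g_i)(1-g_j)\le1.
\]
Let dots denote derivatives along a unit vector whose component in block $z_i$ has norm $t_i$, so that $\sum_it_i^2\le1$. Lemma~\ref{lem:block}(a) gives $|\dot g_i|\le Ct_i\sqrt{1-g_i}$ and $|\ddot g_i|\le Ct_i^2$. By Cauchy--Schwarz and $\rho_i,\rho_{ij}\le1$,
\[
\sum_k|\dot a_k|\le2\sum_i\rho_i|\dot g_i|\le C,\qquad
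\sum_k|\ddot a_k|\le2\sum_i|\ddot g_i|+4\sum_{i<j}\rho_{ij}|\dot g_i||\dot g_j|\le C.
\]
Each $W_k$ has bounded value, gradient and Hessian, uniformly in $\delta\le1$. The product rule gives $\|\nabla\Phi\|\le C$ and $\|\nabla^2\Phi\|\le C$. This proves the smoothness claim.

Now suppose that not all $g_k$ equal $1$. If some $g_k\in(0,1)$, then Lemma~\ref{lem:block}(b) gives $\|\nabla_{z_k}F\|\ge\|\nabla P_k\|-C\delta\ge c$ for small $\delta$. Otherwise each $g_i$ is $0$ or $1$. It is then at an extremum, so $\nabla g_i=0$. Let $k$ be the first index with $g_k=0$. At this point $\nabla\Phi=\nabla W_k$, and Lemma~\ref{lem:block} covers the two remaining cases:
\begin{itemize}
\item If $\bar g_k<1$, then $\|\nabla_xF\|=\delta\|\nabla\bar q_k+\delta q_k\nabla\bar g_k\|\ge\delta(1/4-C\delta)\ge\delta/8$ for small $\delta$.
\item If $\bar g_k=1$, then $\|\nabla_{z_k}F\|=\|\nabla P_k+\delta^2\nabla q_k\|\ge\delta^2/4$.
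\end{itemize}
Take $c_1$ to be the least of the three lower bounds. \done

\end{document}
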